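# On Fair Epsilon Samples and Hereditary Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-sample is fair if it takes a prescribed number of points from every demographic group. We ask how much accuracy this requirement costs when nothing is known about the range space except its hereditary discrepancy $h$. On $n$ points, known partial coloring methods lose a factor $O(\log n)$.

We show that the loss is governed by the number $k$ of groups. If the groups are disjoint, some two-coloring splits every group as evenly as possible and has discrepancy
$$O\big(h\,(\log k+\log\log n)(\log\log n)^2\big).$$
A factor $\Omega(\log k)$ is necessary in the worst case. For overlapping groups, the same discrepancy bound holds with imbalance $O(\sqrt k)$ in every group.

For disjoint groups and integral quotas, we deduce that exactly proportional samples of size $s$ exist with error $O(h/s)$ times the same factor, with $s$ in place of $n$. For custom ratios, a linear program determines the best error up to this additive term. The results are existential, and we do not give a polynomial-time construction.

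## 1 Introduction

### 1.1 Motivation

An $\varepsilon$-sample is a subset of a dataset from which every range counting query can be answered approximately. Small samples are built by halving: color the points $\pm1$ so that every range is nearly balanced, keep one color class, and repeat. The quality of this process is measured by the hereditary discrepancy of the range space.

Dehghankar, Sintos and Asudeh [5] introduced fair $\varepsilon$-nets and fair $\varepsilon$-samples. They make halving fair by matching points within each group and giving matched points opposite colors. This costs them nothing, because the random coloring bound that they use holds for every matching. The best colorings of a range space can be much better than random, and for those colorings fairness has a price.

**Example 1.** Place a point on each edge of a complete binary tree, and let the ranges be the root-to-leaf paths. Any subset of the points can be colored alternately along paths, so the hereditary discrepancy is $1$. Now let the two edges below each of the $k$ internal nodes form a group. A fair coloring gives $+1$ to one edge of every group. Following these edges yields a range of discrepancy $\log_2(k+1)$. This is a binary version of Hoffman's example (see [12, 14]).

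Partial coloring shows that the price is never more than $O(\log n)$ (Lemma 11). Example 1 matches this bound only because it has $n/2$ groups. A dataset usually has far fewer groups than records, so we ask whether the price depends on the number of groups or on the number of records.

Kim, Matoušek and Vu [10] proved a factor $O(\log n)$ for one additional set. Applying a one-set bound to each group separately loses a further factor $k$. To obtain a logarithmic dependence on $k$, we must balance all groups together.

### 1.2 Technical Contributions

Logarithms are base $2$. Put
$$\lambda(n)=\log\log(n+4),\qquad \Phi(k,n)=\big(\log k+\lambda(n)\big)\,\lambda(n)^2 .$$
Table 1 lists our results. The upper bounds hold for every range space of hereditary discrepancy $h$, with no assumption on group sizes. The factor $\Phi(k,n)$ is $o(\log n)$ whenever $\log k=o(\log n/(\log\log n)^2)$.

| Problem | Groups | Fairness | Upper bound | Worst-case lower bound |
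|---|---|---|---|---|
| Halving | disjoint | imbalance $\le1$ | discrepancy $O(h\Phi(k,n))$, Theorem 12 | $\Omega(\log k)$ at $h=1$, Example 1 |
| Halving | overlapping | imbalance $O(\sqrt k)$ | discrepancy $O(h\Phi(k,n))$, Theorem 12 | imbalance $\Omega(\sqrt k)$ [20] |
| Sample of size $s$ | disjoint | exact parity | error $O(h\Phi(k,s)/s)$, Theorem 13 | $\Omega((\log k)/s)$ at $h=1$, Theorem 14 |
| Sample of size $s$ | disjoint | exact custom ratios | LP error $+\,O(h\Phi(k,s)/s)$, Theorem 13 | LP error |

*Table 1: Summary of results. Sample quotas are assumed integral and no larger than their groups.*

The proof uses low-discrepancy colorings as a black box. Two colored subsets with the same group imbalances can be subtracted from each other, provided that their colors agree where they overlap. The result is a fair partial coloring. Such steps shrink the uncolored set only geometrically, which is the source of the factor $\log n$.

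We stop much earlier. We split the points into two sides, and each side cancels the last error of the other. To do so, a side needs a few uncolored points. Which points it needs depends on the other side's error, which depends in turn on the points that side left uncolored. A minimax argument resolves this circularity. One pass then leaves only $\sqrt n\,(k\log n)^{O(1)}$ points uncolored.

### 1.3 Paper Organization

Section 2 gives definitions, and Section 3 states the results we import. Section 4 constructs a fair coloring of almost all points. Section 5 derives fair halvings and samples, and Section 6 proves the lower bound. Section 7 discusses related work.

## 2 Preliminaries

### 2.1 Notations

**Range spaces.** Let $(X,\mathcal R)$ be a range space with $|X|=n$. For $x\in\mathbb R^X$, write $x(R)=\sum_{i\in R}x_i$ and $\|x\|=\max_{R\in\mathcal R}|x(R)|$. Vectors on subsets of $X$ are extended by zero. Our coloring bounds use only that $\|\cdot\|$ is a seminorm.

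**Groups.** The groups are sets $G_1,\dots,G_k\subseteq X$. The *balance vector* of $x$ is $b(x)=(x(G_1),\dots,x(G_k))$.

**Random sets.** A *$p$-random* subset contains each element independently with probability $p$. Its law is denoted by $\mu_p$.

### 2.2 Definitions

The *hereditary discrepancy* $h$ is the least number such that every $S\subseteq X$ has a coloring $\chi_S\in\{\pm1\}^S$ with $\|\chi_S\|\le h$. We fix such a coloring for every $S$ and assume $h>0$.

The *error* of a nonempty set $Y\subseteq X$ is
$$\max_{R\in\mathcal R}\left|\frac{|Y\cap R|}{|Y|}-\frac{|R|}{n}\right| .$$
The set is an *$\varepsilon$-sample* if its error is at most $\varepsilon$.

### 2.3 Fairness

Suppose that the groups partition $X$. Following [5], a sample $Y$ is *fair* for ratios $(\tau_1,\dots,\tau_k)$ if $|Y\cap G_l|=\tau_l|Y|$ for all $l$. *Demographic parity* is the case $\tau_l=|G_l|/n$. Other targets are called *custom ratios*.

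## 3 Background

**Theorem 1 (Lovász, Spencer and Vesztergombi [13]).** *For every $U\subseteq X$ and $x\in[0,1]^U$, there is $y\in\{0,1\}^U$ with $\|x-y\|\le h$.*

**Theorem 2 (Reis and Rothvoss [18]).** *For every $\alpha>0$ there is a constant $C$ with the following property. Let $K\subseteq\mathbb R^u$ be symmetric and convex, with standard Gaussian measure at least $e^{-\alpha u}$. Let $V$ be a subspace of dimension at least $u/2$, and let $x\in(-1,1)^u$. Then some $v\in CK\cap V$ satisfies $x+v\in[-1,1]^u$, with at least $u/4$ coordinates of $x+v$ equal to $\pm1$.*

We also use two standard inequalities.

- **McDiarmid [15].** If $f$ is $1$-Lipschitz in each of at most $n$ independent variables, each of its two tails at distance $a$ from the mean has probability at most $e^{-2a^2/n}$.
- **Šidák [19].** The Gaussian measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures.

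## 4 Fair Partial Colorings

Let $H=\lceil k\log(2n+1)\rceil$. Vectors in $\{0,\pm1\}^X$ have at most $2^H$ different balance vectors. In this section we assume that $n$ exceeds a large absolute constant and that $H\le n$. Otherwise the zero vector proves Theorem 10.

### 4.1 Combinatorial Tools

We begin with two inequalities of a standard kind.

**Lemma 3.** *Let $\mathcal A,\mathcal B$ be families of subsets of a set of size at most $n$.*

*(a) If $|A\triangle B|>d$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then $\mu_\theta(\mathcal A)\mu_\theta(\mathcal B)\le e^{-d^2/n}$ for every $\theta$.*

*(b) If $d\ge0$ is an integer and $|A\cap B|\ge d$ for all such pairs, then $\mu_{1/4}(\mathcal A)\mu_{1/4}(\mathcal B)\le9^{-d}$.*

*Proof.* (a) Assume $\mathcal A\neq\emptyset$, and let $a$ be the mean Hamming distance to $\mathcal A$. McDiarmid's inequality gives $\mu_\theta(\mathcal A)\le e^{-2a^2/n}$, which suffices if $a>d$. If $a\le d$, it also gives $\mu_\theta(\mathcal B)\le e^{-2(d-a)^2/n}$. Multiply the two bounds.

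(b) Induct on the ground set. The claim is immediate if the ground set is empty or $d=0$. Otherwise fix an element. Let $a_0,a_1$ be the measures of $\mathcal A$ conditional on its absence and its presence, and define $b_0,b_1$ similarly. Put $c_{ij}=9^da_ib_j$.

By induction, $c_{00},c_{01},c_{10}\le1$ and $c_{11}\le9$. Also $c_{00}c_{11}=c_{01}c_{10}\le1$. Since $9/y+y\le10$ on $[1,9]$, we get $9c_{00}+c_{11}\le10$. Therefore
$$9^d\mu_{1/4}(\mathcal A)\mu_{1/4}(\mathcal B)=\frac{9c_{00}+3c_{01}+3c_{10}+c_{11}}{16}\le1.\qquad\square$$

The next lemma moves a member $E$ of a family almost entirely into an independent random set. The few exceptional points come from $E$ itself.

**Lemma 4.** *Let $\mathcal E$ be a family of subsets of a set of size at most $n$. Let $E$ be $p$-random and let $S$ be independent of $E$.*

*(a) Suppose $S$ is $p$-random. The probability that $E\in\mathcal E$ but no $E'\in\mathcal E$ satisfies $E'\subseteq E\cup S$ and $|E'\triangle S|\le d$ is at most $e^{-d^2/(2n)}$.*

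*(b) Suppose $S$ is $4p$-random and $d$ is an integer. The probability that $E\in\mathcal E$ but no $E'\in\mathcal E$ satisfies $E'\subseteq E\cup S$ and $|E'\setminus S|\le d$ is at most $3^{-d}$.*

*Proof.* Condition on $Z=E\cup S$, and let $\mathcal A$ consist of the members of $\mathcal E$ inside $Z$. The probability that two events both occur is at most the geometric mean of their probabilities.

In (a), the sets $E$ and $S$ have the same conditional product law on $Z$. Apply Lemma 3(a), taking for $\mathcal B$ the subsets of $Z$ at distance more than $d$ from all of $\mathcal A$.

In (b), each of $E$ and $Z\setminus S$ has a conditional product law with bias at most $1/4$. Let $\mathcal B$ consist of the subsets of $Z$ that meet every member of $\mathcal A$ in more than $d$ points. This family is upward closed. Replacing $\mathcal A$ by its upward closure and raising both biases to $1/4$ can only increase the two probabilities. Apply Lemma 3(b). $\square$

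The following is the minimum-fragment argument of Park and Pham [17], stopped when the fragments reach size $m$.

**Lemma 5.** *Let $\mathcal F$ be a family of sets of size at most $\ell$, where $\ell\ge1$, and let $m\ge0$ be an integer. Let $W$ be $\rho$-random, where $\rho=2^{18}\kappa\log(2\ell)\le1$ and $\kappa>0$. There is a family $\mathcal U=\mathcal U(W)$ of subsets of members of $\mathcal F$ such that*
$$\mathbb E\sum_{T\in\mathcal U}\kappa^{|T|}\le2^{-m}/100$$
*and the following holds. If $E\in\mathcal F$ contains no member of $\mathcal U$, then some $E'\in\mathcal F$ satisfies $E'\subseteq E\cup W$ and $|E'\setminus W|\le m$.*

*Proof.* Put $\mathcal F_0=\mathcal F$ and $\ell_i=\ell/2^i$. We run one round for each $i\ge0$ with $\ell_i\ge m+1$. The members of $\mathcal F_i$ will have size at most $\ell_i$.

In round $i$, draw a fresh $2^{18}\kappa$-random set $W_i$, and call its law $\mu$. For each $E\in\mathcal F_i$, let $T(E)$ be a smallest set of the form $E'\setminus W_i$ with $E'\in\mathcal F_i$ and $E'\subseteq E\cup W_i$. Then $T(E)\subseteq E$. Put $T(E)$ in $\mathcal U$ if its size exceeds $\ell_i/2$, and in $\mathcal F_{i+1}$ otherwise.

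For each set $Z$ that contains a member of $\mathcal F_i$, fix one such member $E_Z$. Suppose $T=T(E)$ and $Z=W_i\cup T$. Then $E_Z\subseteq E\cup W_i$ and $E_Z\setminus W_i\subseteq T$, so minimality forces $T\subseteq E_Z$. The pair $(Z,T)$ determines $W_i$, and
$$\mu(W_i)\,\kappa^{|T|}\le\mu(Z)\,2^{-18|T|}.$$
Summing over $Z$ and $T\subseteq E_Z$ shows that the round contributes at most $2^{\ell_i}2^{-9\ell_i}$ in expectation. These bounds sum to at most $2^{-m}/100$.

There are at most $\log(2\ell)$ rounds, so we can couple the sets so that $\bigcup_iW_i\subseteq W$. If $E$ contains no member of $\mathcal U$, its successive fragments end in a set $T\subseteq E$ of size at most $m$. This set equals $E'\setminus\bigcup_iW_i$ for some $E'\in\mathcal F$, as required. To make $\mathcal U$ a function of $W$ alone, choose for each $W$ the outcome of the coupling with the least sum. $\square$

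The last tool resolves the circular dependence between the two sides.

**Lemma 6.** *Let $I,J$ be nonempty sets of size at most $N$, where $N\ge2$, and let $q\ge2\log N$ be an integer. For any maps $f:J^q\to I$ and $g:I^q\to J$, there are tuples $\mathbf i\in I^q$ and $\mathbf j\in J^q$ such that $f(\mathbf j)$ is an entry of $\mathbf i$ and $g(\mathbf i)$ is an entry of $\mathbf j$.*

*Proof.* Write $i\to j$ if some tuple in $f^{-1}(i)$ has $j$ as an entry. Define $j\to i$ in the same way from $g$.

For any distribution $\nu$ on $J$, some $i$ has $\nu^q(f^{-1}(i))\ge1/N$. For this $i$ we have $\nu\{j:i\to j\}^q\ge1/N$, and hence $\nu\{j:i\to j\}\ge2/3$. By the minimax theorem, there is a distribution $\eta$ on $I$ such that $\eta\{i:i\to j\}\ge2/3$ for every $j$.

The same counting argument, applied to $g$ and $\eta$, gives a $j$ with $\eta\{i:j\to i\}\ge2/3$. Some $i$ therefore satisfies both $i\to j$ and $j\to i$. Take tuples witnessing these two relations. $\square$

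### 4.2 Coloring a Random Subset

Set $p=2^{-22}/\log(2H)$. We show that a random set of density $2p$ is likely to be close to the support of an exactly balanced partial coloring.

**Lemma 7.** *Let $Y\subseteq X$, and let $Q$ be a $2p$-random subset of $Y$. With probability at least $1/2$, there is $u\in\{0,\pm1\}^Y$ such that*
$$b(u)=0,\qquad\|u\|\le2h,\qquad|\operatorname{supp}(u)\triangle Q|\le5\sqrt{nH}.$$

*Proof.* **A common kernel.** Let $S$ be a $p$-random subset of $Y$. Choose a balance vector $a$, a set $P\subseteq Y$ and signs $\sigma\in\{\pm1\}^P$ that maximize
$$(2p)^{-|P|}\Pr\big[b(\chi_S)=a,\ \chi_S|_P=\sigma\big].$$
The choice $P=\emptyset$ shows that the maximum is at least $2^{-H}$. The probability is at most $p^{|P|}$, so $|P|\le H$.

From now on, work on $Y\setminus P$. Let $\mathcal L$ consist of the sets $S\setminus P$ for which the displayed event holds. Then $\mu_p(\mathcal L)\ge2^{-H}$. Let $E$ have law $\mu_p$ conditioned on $\mathcal L$. For any $T\subseteq Y\setminus P$, maximality and a sum over the signs on $T$ give
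$$\Pr[T\subseteq E]\le(4p)^{|T|}.\tag{1}$$

**Finding a member near a random set.** Put $d_0=2\sqrt{nH}$. Call $E_0\in\mathcal L$ *flexible* if, with probability at least $0.99$ over a $p$-random $S$, some $E'\in\mathcal L$ satisfies $E'\subseteq E_0\cup S$ and $|E'\triangle S|\le d_0$. By Lemma 4(a) and Markov's inequality, $E$ fails to be flexible with probability at most $100\cdot2^He^{-2H}\le0.01$.

Draw an independent $4p$-random set $W_0$, and let
$$\mathcal F=\{E_0\setminus W_0:\ E_0\text{ is flexible and }|E_0\setminus W_0|\le H\}.$$
Apply Lemma 4(b) to the flexible members. Since $2^H3^{-H}\le0.01$, the set $E$ contains a member of $\mathcal F$ with probability at least $0.98$.

Next apply Lemma 5 to $\mathcal F$ with $\ell=H$, $\kappa=4p$ and $m=0$. This uses an independent $1/4$-random set $W_1$. By (1), the probability that $E$ contains a member of $\mathcal U$ is at most $0.01$. If $E$ contains a member of $\mathcal F$ and none of $\mathcal U$, then $W_1$ contains a member of $\mathcal F$. Thus $W_0\cup W_1$ contains a flexible member with probability at least $0.97$.

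Finally, draw an independent $p$-random set $S$. With probability at least $0.96$, some $E'\in\mathcal L$ lies in $S\cup W_0\cup W_1$ and satisfies $|E'\triangle S|\le d_0$.

**Two disjoint copies.** A point lies in $S\cup W_0\cup W_1$ with probability at most $1/2$. We can therefore couple two copies of this triple, independently across points, so that their unions are disjoint. The union of the two copies of $S$ is $2p$-random, and we identify it with $Q\setminus P$.

With probability at least $0.92$, both copies succeed and give disjoint sets $E',E''\in\mathcal L$. Set $u=\chi_{E'\cup P}-\chi_{E''\cup P}$. The two colorings agree on $P$ and have the same balance vector. Hence $u\in\{0,\pm1\}^Y$, $b(u)=0$ and $\|u\|\le2h$. Its support $E'\cup E''$ differs from $Q$ in at most $2d_0+H\le5\sqrt{nH}$ points. $\square$

### 4.3 Coloring Almost All Points

**Parameters.** Let $t$ be the least integer for which
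$$\pi:=(1-2p)^t\le2^{-22}/\log(2n).$$
Then $t=O(\log H\cdot\log\log n)$. Since $H\ge\log n$ and $n$ is large, $t\le H$. Define $\gamma$ by $\gamma=\pi(1/2-\gamma)$, and put
$$m=3H,\qquad N=2^H(3n+1)^m,\qquad q=\lceil2\log N\rceil,$$
$$d=3\sqrt{n\ln N},\qquad L=qd+5t\sqrt{nH}.$$
We have $\log N=O(H^2)$, so $L=O(H^3\sqrt n)$.

A *labelled set* is a pair $(E,z)$, where $E\subseteq X$ and $z\in\{0,\pm1\}^E$ has $\|z\|\le h$ and at most $L$ zeros on $E$. We identify it with the subset $\{(i,z_i):i\in E\}$ of $X\times\{0,\pm1\}$.

A *type* is a triple $\omega=(a,P,\sigma)$, where $a$ is a balance vector, $P\subseteq X$ has size at most $m$, and $\sigma\in\{0,\pm1\}^P$. There are at most $N$ types. A labelled set $(E,z)$ *has type* $\omega$ if $b(z)=a$, $P\subseteq E$ and $z|_P=\sigma$. It may have many types.

**Construction.** We partition $X$ into sides $A,B$ and set aside reserves $S_A\subseteq A$ and $S_B\subseteq B$. Write $A'=A\setminus S_A$ and $B'=B\setminus S_B$.

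On $A'$, we leave a small set of holes, apply Lemma 7 $t$ times, and color most of the remainder by one coloring $z$ of norm at most $h$. We then cancel $b(z)$ by coloring the other side's reserve and a few of its holes. The side $B'$ is treated symmetrically.

To make the cancellation precise, say that $B$ *absorbs* the type $\omega=(a,P,\sigma)$ if there is a labelled set $(E_\omega,z_\omega)$ of type $\omega$ with
$$E_\omega\cap A=P,\qquad|E_\omega\triangle S_B|\le d.\tag{2}$$

**Correctness analysis.** We first choose the sides and the reserves.

**Lemma 8.** *The sets $A,B,S_A,S_B$ can be chosen so that the following holds, and also holds with the sides exchanged. With probability greater than $1-2^{-H}$, a $\pi$-random set $D\subseteq A'$ is such that every labelled set $(D,z)$ has a type absorbed by $B$.*

*Proof.* **Regular sets.** Let $\mathcal E_\omega$ be the family of sets $E$ that admit a labelling of type $\omega$. Call $E$ *regular* if, for every $\omega$ with $E\in\mathcal E_\omega$,
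$$\Pr_{S\sim\mu_\gamma}\big[\exists E'\in\mathcal E_\omega:\ E'\subseteq E\cup S,\ |E'\triangle S|\le d\big]\ge1-\frac1{100N}.$$
By Lemma 4(a), Markov's inequality and a union bound, a $\gamma$-random set is irregular with probability at most
$$100N^2e^{-d^2/(2n)}\le1/N\le2^{-m}.$$

**The random choice.** Let $S_B\subseteq X$ be $\gamma$-random. Independently, let $\widetilde W_B\subseteq X\times\{0,\pm1\}$ be $\rho$-random, where $\rho=2^{18}\pi\log(2n)\le1/16$. Let $W_B$ be its projection to $X$.

A point lies in $S_B\cup W_B$ with probability at most $1/2$. We can therefore couple this pair, independently across points, with a second copy $(S_A,\widetilde W_A)$ and a uniformly random partition $(A,B)$ so that
$$S_A\cup W_A\subseteq A,\qquad S_B\cup W_B\subseteq B.$$
Call these data the *setup*. Given the setup, draw a $\pi$-random set $D\subseteq A'$. Unconditionally, $D$ is $\gamma$-random, by the definition of $\gamma$.

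**Available types.** Call $\omega=(a,P,\sigma)$ *available* if some regular member of $\mathcal E_\omega$ lies in $W_B\cup P$. Choose such a member for each available type, as a function of $W_B$.

The set $S_B$ is independent of $W_B$. By regularity and a union bound, with probability at least $0.99$ every available type has a labelled set $(E_\omega,z_\omega)$ of that type with $E_\omega\subseteq B\cup P$ and $|E_\omega\triangle S_B|\le d$. On this event, $B$ absorbs every available type with $P\subseteq A$.

**Types of $D$.** For each balance vector $a$, apply Lemma 5 to the family of labelled sets $(E,z)$ with $E$ regular and $b(z)=a$. Use $\ell=n$, $\kappa=\pi$, our value of $m$, and the random set $\widetilde W_B$.

Call $D$ *good* if it is regular and contains the projection of no member of any of the resulting families $\mathcal U$. Each such member $T$ is a subset of a labelled set, so its projection has $|T|$ points. Given the setup, $D$ contains this projection with probability at most $\pi^{|T|}$. Therefore
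$$\Pr[D\text{ is not good}]\le2^{-m}+2^{H-m}/100\le2^{-2H}.$$

Suppose that $D$ is good and $(D,z)$ is a labelled set. Lemma 5 gives a labelled set $(E_1,z_1)$ with $E_1$ regular and $b(z_1)=b(z)$. At most $m$ of its elements lie outside $\widetilde W_B$, and all of these belong to $(D,z)$. Let $P\subseteq D$ be their projection. Then $(b(z),P,z|_P)$ is a type of both labelled sets, and $E_1\subseteq W_B\cup P$. This type is available and has $P\subseteq A$.

By Markov's inequality, with probability at least $1-2^{-H}$ over the setup, the conditional probability that $D$ is not good is less than $2^{-H}$. With positive probability, this event and the event about available types hold for both sides. $\square$

Fix such a choice. The next lemma allows the holes to be arbitrary.

**Lemma 9.** *For every $\Delta\subseteq A'$ with $|\Delta|\le qd$, there are $u,z\in\{0,\pm1\}^X$ and a type $(a,P,\sigma)$ absorbed by $B$ such that:*

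1. *The supports of $u$ and $z$ are disjoint subsets of $A'\setminus\Delta$. Together they cover all but at most $L$ points of $A'$.*
2. *We have $b(u)=0$, $\|u\|\le2th$ and $\|z\|\le h$.*
3. *We have $b(z)=a$ and $z|_P=\sigma$.*

*The same holds with the sides exchanged.*

*Proof.* Draw independent $2p$-random sets $Q_1,\dots,Q_t\subseteq A'$, and put $Y_0=A'\setminus\Delta$. At step $j$, apply Lemma 7 to $Y_{j-1}$ and $Q_j\cap Y_{j-1}$. If it supplies a vector $u_j$, set $Y_j=Y_{j-1}\setminus\operatorname{supp}(u_j)$. All steps succeed with probability at least $2^{-t}\ge2^{-H}$.

The set $D=A'\setminus\bigcup_jQ_j$ is a $\pi$-random subset of $A'$. So there is an outcome in which all steps succeed and $D$ has the property in Lemma 8. For this outcome,
$$|D\setminus Y_t|\le|\Delta|+5t\sqrt{nH}\le L,\qquad|Y_t\setminus D|\le5t\sqrt{nH}.$$

Take $u=\sum_ju_j$ and $z=\chi_{D\cap Y_t}$. The uncovered points of $A'$ lie in $\Delta\cup(Y_t\setminus D)$, so there are at most $L$ of them. The pair $(D,z)$ is a labelled set, and hence has a type absorbed by $B$. $\square$

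It remains to choose the holes of the two sides consistently.

**Theorem 10.** *Let $(X,\mathcal R)$ have $n\ge2$ points and hereditary discrepancy $h$, and let $G_1,\dots,G_k\subseteq X$ be arbitrary. There is $x\in\{0,\pm1\}^X$ with at most $O(\sqrt n\,(k\log n)^3)$ zeros such that*
$$b(x)=0,\qquad\|x\|=O\big(h(\log k+\lambda(n))\lambda(n)\big).$$

*Proof.* Let $I$ be the set of types absorbed by $B$. For each $\omega\in I$, fix a labelled set satisfying (2), and put $F_\omega=E_\omega\cap B'$. Then $|F_\omega|\le d$. Define $J$, and sets $F_{\omega'}\subseteq A'$ for $\omega'\in J$, symmetrically. We treat $I$ and $J$ as separate index sets. Both are nonempty by Lemma 9.

For a tuple in $J^q$, let $\Delta_A$ be the union of the sets $F_{\omega'}$ over its entries. Fix an outcome of Lemma 9 for $\Delta_A$. Its type defines a map $f:J^q\to I$. Define $g:I^q\to J$ symmetrically.

Lemma 6 now gives hole sets $\Delta_A,\Delta_B$ whose outcomes $(u_A,z_A,\omega)$ and $(u_B,z_B,\omega')$ satisfy
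$$F_\omega\subseteq\Delta_B,\qquad F_{\omega'}\subseteq\Delta_A.$$
Set
$$x=u_A+(z_A-z_\omega)+u_B+(z_B-z_{\omega'}).$$
Each of the four terms has balance vector zero, and $\|x\|\le(4t+4)h$.

Consider the coordinates in $A$. There, $z_{\omega'}$ is supported on $S_A\cup\Delta_A$, which avoids the disjoint supports of $u_A$ and $z_A$. On $A$, the vector $z_\omega$ is supported on the set $P$ of its type, where it equals $z_A$. Subtracting it only erases at most $m$ entries of $z_A$. Thus $x|_A\in\{0,\pm1\}^A$.

There are at most $L+m$ zeros on $A'$, by Lemma 9. There are at most $d+L$ zeros on $S_A$, by (2) and the definition of a labelled set. The same arguments apply to $B$. The bounds on $t$ and $L$ finish the proof. $\square$

## 5 Fair Halving and Fair $\varepsilon$-samples

### 5.1 Fair Halving

**Construction.** Apply Theorem 10 repeatedly to the uncolored points until only $(2k)^{O(1)}$ remain. Finish by standard partial coloring.

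**Correctness analysis.** We first record the cost of the last stage.

**Lemma 11.** *Every nonempty $Y\subseteq X$ has a coloring $\chi$ with $\|\chi\|=O(h\log(2|Y|))$ and $|\chi(G_l)|=O(\sqrt k)$ for all $l$. If the groups are disjoint and every $|G_l\cap Y|$ is even, we can require $b(\chi)=0$.*

*Proof.* Maintain $x\in[-1,1]^Y$, starting from zero. Let $U$ be the set of coordinates with $|x_i|<1$, and put $u=|U|$. Let
$$K=\{v\in[-1,1]^U:\|v\|\le h\}.$$
By Theorem 1, the integer translates of $K$ cover $\mathbb R^U$. Hence $K$ has volume at least $1$ and Gaussian measure at least $(2\pi e)^{-u/2}$, where $\pi$ now denotes the usual constant.

In the disjoint, even case, we maintain $b(x)=0$. By parity, no group meets $U$ in exactly one point. So the subspace $\{v\in\mathbb R^U:b(v)=0\}$ has dimension at least $u/2$. Theorem 2 fixes a quarter of $U$ at cost $O(h)$, and $O(\log(2|Y|))$ steps suffice.

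For arbitrary groups, the same step works while $u\ge2k$. When $u<2k$, drop the subspace constraint and intersect $K$ with the slabs
$$|v(G_l)|\le2\sqrt{u\ln(4k/u)}.$$
Each slab has Gaussian measure at least $1-u/(4k)$. By Šidák's inequality, the measure of $K$ decreases by a factor of at most $e^{u/2}$, so Theorem 2 still applies. Since $u$ decreases geometrically, the slab widths sum to $O(\sqrt k)$. $\square$

**Theorem 12.** *Let $(X,\mathcal R)$ have $n$ points and hereditary discrepancy $h$, and let $G_1,\dots,G_k\subseteq X$. There is $\chi\in\{\pm1\}^X$ with*
$$\|\chi\|=O(h\,\Phi(k,n)),\qquad|\chi(G_l)|=O(\sqrt k)\quad\text{for all }l.$$
*If the groups are disjoint, we can require $|\chi(G_l)|\le1$ for all $l$.*

*Proof.* In the disjoint case, first remove one point from each group of odd size, and color the removed points together at cost $h$.

Suppose that $r$ points are uncolored. If $r\ge(2k)^C$ for a suitable absolute constant $C$, Theorem 10 leaves at most $r^{2/3}$ of them uncolored. After $O(\lambda(n))$ applications, fewer than $(2k)^C$ remain. These applications have total norm $O(h\Phi(k,n))$ and balance vector zero.

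Each application colors an even number of points in every group. In the disjoint case, the remainder therefore meets every group evenly. Lemma 11 completes the coloring at cost $O(h\log(2k))$. $\square$

Applying the theorem to every subset shows that adding $k$ arbitrary sets to $\mathcal R$ gives hereditary discrepancy $O(h\Phi(k,n)+\sqrt k)$.

### 5.2 Demographic Parity and Custom Ratios

Suppose that the groups partition $X$. Fix integer quotas $0\le s_l\le|G_l|$ with $s=\sum_ls_l\ge1$. Let $\varepsilon^*$ be the optimum of the linear program
$$\min_x\ \max_{R\in\mathcal R}\left|\frac{x(R)}s-\frac{|R|}n\right|\quad\text{subject to}\quad x\in[0,1]^X,\quad x(G_l)=s_l\ \ (1\le l\le k).$$
Every sample that meets the quotas has error at least $\varepsilon^*$.

**Theorem 13.** *For a partition into $k$ groups and quotas as above, some $Y\subseteq X$ satisfies $|Y\cap G_l|=s_l$ for all $l$ and has error at most*
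$$\varepsilon^*+O\big(h\,\Phi(k,s)/s\big).$$
*Under demographic parity, $\varepsilon^*=0$.*

*Proof.* We use the binary rounding of [13]. Take an optimal $x$. The feasible polytope has integral vertices, so its dyadic points are dense in it. At cost at most $h$ in norm, we may thus assume that $x\in2^{-j}\mathbb Z^X$ for some $j$.

For $i=j,j-1,\dots,1$, let $U$ be the set of coordinates that are currently odd multiples of $2^{-i}$. Then $|U|\le2^is$. Every group meets $U$ in an even number of points, because $2^is_l$ is even. Theorem 12 gives a coloring $\chi$ of $U$ with $b(\chi)=0$. Replacing $x$ by $x+2^{-i}\chi$ preserves feasibility and removes one binary digit.

At the end, $x$ is the indicator of a set. Since $\lambda(2^is)\le(1+i)\lambda(s)$, the total change has norm at most
$$h+O\Big(h\sum_{i\ge1}2^{-i}\Phi(k,2^is)\Big)=O(h\Phi(k,s)).$$
Divide by $s$. Under demographic parity, the constant vector $s/n$ is feasible and has error zero. $\square$

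## 6 A Lower Bound

We modify Example 1 so that a single instance is hard at every fair sample size below $n$.

**Construction.** Take a complete binary tree of depth $r\ge2$, with $k=2^r-1$ internal nodes. Each internal node has a group of $r$ points. At depth $j\in\{0,\dots,r-1\}$, place $j$ of them in order on the left child edge and $r-j$ on the right child edge. A range consists of all points on a root-to-leaf path.

**Theorem 14.** *This range space has $n=kr$ points, hereditary discrepancy $1$, and $k$ groups of equal size. For every integer $1\le c<r$, it has a sample of size $s=ck$ with error at most $2/s$. Every sample of that size satisfying demographic parity has error at least $2r/(9s)$.*

*In particular, for $\varepsilon=2/k$, demographic parity increases the minimum size of an $\varepsilon$-sample by a factor of at least $\log(k+1)/9$.*

*Proof.* Coloring any subset alternately along paths gives discrepancy at most $1$.

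**Unconstrained samples.** Put $\theta=c/r$, and let $\delta(i)$ be the position of point $i$ on any path through it. For $u\in[0,1)$, define
$$y_i^u=\lfloor\theta\delta(i)+u\rfloor-\lfloor\theta(\delta(i)-1)+u\rfloor\in\{0,1\}.$$
On any segment of a path, the sum of $y^u$ is within $1$ of $\theta$ times the length of the segment.

For uniform $u$, the mean of $y^u(X)$ is $s$. Choose $u,v$ with $y^u(X)\le s\le y^v(X)$. Change $y^u$ into $y^v$ one coordinate at a time, in order of $\delta$. Some intermediate vector has sum $s$. On each path it agrees with $y^v$ on an initial segment and with $y^u$ on the rest, so its error is at most $2/s$.

**Fair samples.** A fair sample takes $c$ points from each group. At a node of depth $j$, the counts on the two child edges deviate from their proportional values by opposite amounts. The absolute value of each deviation is at least $\operatorname{dist}(cj/r,\mathbb Z)$.

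Always follow an edge with nonnegative deviation. With $a=r/\gcd(c,r)\ge2$, the resulting range has deviation at least
$$\sum_{j=0}^{r-1}\operatorname{dist}(cj/r,\mathbb Z)=r\,\frac{\lfloor a^2/4\rfloor}{a^2}\ge\frac{2r}9 .$$

For $\varepsilon=2/k$, there is an unconstrained sample of size $k$. Every fair sample has size divisible by $k$. A fair $\varepsilon$-sample therefore either equals $X$ or has size at least $kr/9$. $\square$

## 7 Related Work

**Fair summaries.** The fairness notions come from [5], which also shows that some custom ratios admit no accurate sample. Theorem 13 determines the achievable accuracy up to an additive term. Zhou, Zhao, Cai and Zhang [21] removed the factor $\log k$ from the sampling bound of [5] for fair $\varepsilon$-nets. Their benchmark is the general VC-dimension bound, while ours is the hereditary discrepancy of the given range space.

**Additional constraints in discrepancy.** Sós asked how hereditary discrepancy behaves under unions of set systems (see [13, 14]). Kim, Matoušek and Vu [10] treated one additional set. Matoušek [14] and Jiang and Reis [9] proved bounds for general unions that lose powers of $\log n$ and $\log|\mathcal R|$.

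Discrepancy under matroid constraints is studied in [2, 4]. When the available discrepancy bounds grow polynomially with the size of the subset, the costs of partial coloring form a geometric series. Our result matters when they grow slowly or when only $h$ is known.

**Sources of the tools.** Subtracting colorings with equal statistics goes back to Beck [3]. The kernel in Lemma 7 is a signed version of the spread links used in [1, 11]. Conditioning on a union, as in Lemma 4, comes from proofs of the spread lemma [1, 16]. Lemma 3(b) is a cross-intersection bound proved by coordinate induction in the style of [8], and Lemma 5 is the argument of [17]. The counting and minimax steps in Lemma 6 resemble arguments used for instance compression [6, 7].

## 8 Conclusion

For $k$ disjoint groups, the worst-case cost of fair halving relative to hereditary discrepancy is $\log k$, up to factors polynomial in $\log\log n$. The corresponding statement holds for exactly fair samples, with the sample size in place of $n$. We do not claim that the doubly logarithmic factors are necessary. Our proof searches over colorings of exponentially many subsets, and finding an efficient construction remains a natural next step.
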